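# Sampling Separated Modes Without Replacement Through Contrastive-Guided Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust classifiers are trained on very large samples from diffusion models, and most of those samples repeat the common modes of the data. Guidance that repels new samples from old ones is meant to avoid this waste. We study how much it can save. Suppose the data are a bounded mixture of $N$ modes of arbitrary shape, with diameters at most $\kappa\le1/100$ times their separation. Suppose also that the model predicts noise with root-mean-square error at most $\eta$ at every noise level. Independent generation needs about $1/\alpha$ samples to meet a mode of mass $\alpha$. We give a training-free contrastive sampler that draws the modes without replacement until less than $\alpha$ of the mass is unseen. It uses $1+\eta^2/\alpha^{2+O(\sqrt\kappa)}$ network evaluations, up to a factor polynomial in $N$, the dimension, the radius-to-separation ratio and $\log(1/\alpha)$. It requires $\eta^2$ to be below $\alpha^{1+O(\sqrt\kappa)}$ by such a factor. In this range, every algorithm needs $\eta^2/\alpha^2$ evaluations up to a logarithm, already for two point masses in dimension $O(\log^2(1/\alpha))$. If each mode has one label and the classes have enough margin, $N$ labeled synthetic samples give robust error below $\alpha$.

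## 1 Introduction

Adversarial robustness needs much more data than standard classification (Schmidt et al., 2018), and diffusion models have become a standard source of it. The cost is high: Gowal et al. (2021) generate 100 million images. Long tails are one source of inefficiency. A subpopulation of mass $\alpha$ appears once in $1/\alpha$ samples, and filtering the outputs does not reduce the cost of producing them.

Ouyang, Xie and Cheng (2023) proposed to intervene during generation. Their Contrastive-DP sampler uses a contrastive loss to make the generated points distinguishable from one another. Their theory concerns a Gaussian model in which a better synthetic distribution is assumed to be available, and they leave the analysis of the sampler open. We take up the question behind their proposal:

> Given only a pretrained, imperfect diffusion model, how much cheaper is it to guide generation toward new data than to generate and then select?

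We answer it for mixtures of well-separated modes. The answer depends on the model's error $\eta$. When the ratio of diameter to separation is also $O(\log^{-2}(1/\alpha))$, the number of network evaluations needed to reach all but $\alpha$ of the mass is as follows. The entries and the accuracy requirement $\eta\ll\sqrt\alpha$ omit factors polynomial in the problem size and $\log(1/\alpha)$.

| Model error | Generate and select | Best possible guidance |
|---|---|---|
| $\eta\le\alpha$ | $1/\alpha$ | $1$ |
| $\alpha\le\eta\ll\sqrt\alpha$ | $1/\alpha$ | $\eta^2/\alpha^2$ |

For an accurate model the dependence on $\alpha$ improves exponentially. The advantage then shrinks, and it disappears near $\eta=\sqrt\alpha$. For a constant diameter-to-separation ratio $\kappa\le1/100$, our upper bound loses $O(\sqrt\kappa)$ in the exponent of $\alpha$.

The difficulty is that the modes already seen must be cancelled very precisely, although their shapes are unknown and we hold only one sample from each. We show that the network can perform this cancellation itself. We query it along a random parabola determined by the earlier sample and extrapolate the answers. An exact change of measure shows that ordinary mean-square accuracy controls these queries.

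Section 2 gives the formulation, and Section 3 states the main results. Section 4 describes the sampler and its contrastive loss. Sections 5 and 6 discuss related work and limitations. All proofs are in the appendices.

## 2 Problem Formulation and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $C$ for an absolute constant that may change between occurrences. The notation $\mathrm{poly}(\cdot)$ denotes a polynomial with absolute degree and coefficients.

### 2.1 Robust Learning from Synthetic Data

Let $\mathcal D$ be a distribution of labeled examples whose feature distribution $P$ is supported in $\{x\in\mathbb R^d:|x|\le R\}$, with $R\ge1$. For an attack norm $\|\cdot\|$ and a radius $\epsilon$, the robust error of a classifier $f$ is

$$
\mathrm{err}_{\rm robust}(f)=\mathbb P_{(x,c)\sim\mathcal D}\big(\exists\,u:\ \|u\|\le\epsilon,\ f(x+u)\ne c\big).
$$

The learner generates features with a diffusion model, obtains their labels from a labeler, and outputs a classifier that calls neither of them at test time. We count evaluations of the diffusion network.

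### 2.2 Diffusion Model

We use the signal-to-noise parametrization (see Montanari, 2023). Let $X\sim P$ and $Y_s=sX+B_s$, where $B$ is an independent standard Brownian motion. Thus $Y_s/s$ is $X$ plus Gaussian noise of variance $1/s$. Given the path up to time $s$, with $Y_s=y$, the posterior of $X$ and its mean are

$$
\pi_{y,s}(dx)\propto e^{\langle y,x\rangle-s|x|^2/2}P(dx),\qquad D(y,s)=\int x\,\pi_{y,s}(dx).
$$

The Jacobian $\nabla_yD$ is the posterior covariance. The process satisfies $dY_s=D(Y_s,s)\,ds+dW_s$ with $Y_0=0$, for a Brownian motion $W$ in its own filtration.

A network $\hat D$ is **$\eta$-accurate** if

$$
s\,\mathbb E|\hat D(Y_s,s)-D(Y_s,s)|^2\le\eta^2\qquad\text{for all }s>0. \tag{1}
$$

The left side is the excess noise-prediction loss of Ho et al. (2020). We assume no smoothness of $\hat D$ and no pointwise accuracy. Projecting onto the ball only reduces the error, so we take $|\hat D|\le R$.

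The base sampler runs to a level $S$ in $T$ steps. With $\Delta=S/T$ and $s_t=t\Delta$, it starts at $y_0=0$ and sets

$$
y_{t+1}=y_t+\Delta\hat D(y_t,s_t)+\sqrt\Delta\,G_t,\qquad G_t\sim\mathcal N(0,I), \tag{2}
$$

where $\hat D(\cdot,0):=0$.

## 3 Theoretical Results: The Cost of Rare Modes

### 3.1 Theoretical Setup

We call $P$ a **$\kappa$-separated mixture** if it is supported on compact sets $A_1,\dots,A_N$ in the ball of radius $R$, with

$$
\operatorname{diam}(A_j)\le\kappa,\qquad \operatorname{dist}(A_i,A_j)\ge1\quad(i\ne j).
$$

The sets $A_j$ are the *modes*, and their separation is the unit of length. Their locations, masses and internal distributions are arbitrary and unknown. The algorithm is given the bounds $N,R,\kappa,\eta$.

*Sampling without replacement* is the following ideal process. Draw $X_1\sim P$. Then draw each $X_i$ from $P$ conditioned on the modes that contain none of $X_1,\dots,X_{i-1}$, for as long as these modes have positive mass.

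### 3.2 Upper and Lower Bounds

**Theorem 3.1 (Sampling without replacement).** There is an absolute constant $C$ with the following property. Let $P$ be a $\kappa$-separated mixture with $\kappa\le1/100$, and let $\hat D$ be $\eta$-accurate. Fix $\alpha\in(0,1/e]$, $\sigma\in(0,1/4]$ and $\zeta\in(0,1/2]$, and put

$$
q=\frac{NdR\log(1/\alpha)}{\sigma\zeta},\qquad \bar\eta^2=\eta^2\alpha^{-C\sqrt\kappa}.
$$

Assume $\bar\eta^2\le\alpha/q^C$. Then Algorithm 1 can be coupled with the ideal process and independent standard Gaussian vectors $G_i$ so that the following hold with probability at least $1-\zeta$.

1. It stops after $m\le N$ samples, and they equal $X_i+\sigma G_i$ for $i=1,\dots,m$.
2. With each sample it returns a denoised *anchor* $a_i$ within distance $\sigma$ of the convex hull of the mode of $X_i$.
3. The modes containing none of $X_1,\dots,X_m$ have total mass less than $\alpha$.
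4. The number of network evaluations is at most
$$
q^C\left(1+\frac{\bar\eta^2}{\alpha^2}\right).
$$

If $\kappa=O(\log^{-2}(1/\alpha))$, then $\bar\eta=O(\eta)$.

**Corollary 3.2 (Robust learning).** In the setting of Theorem 3.1, suppose each mode has one label, and the labeler returns it at every point at distance less than $1/2$ from that mode. Let $\|\cdot\|\le|\cdot|$, as holds for $\ell_2$ and $\ell_\infty$. Suppose that in this norm the modes have diameter at most $r$, and differently labeled modes are more than $2(\epsilon+r+\sigma)$ apart. Then, with probability at least $1-\zeta$, the $\|\cdot\|$-nearest-neighbor classifier on the at most $N$ labeled anchors has robust error less than $\alpha$.

The next result shows that the dependence $\eta^2/\alpha^2$ is necessary. It allows arbitrary adaptive queries at arbitrary noise levels.

**Theorem 3.3 (Lower bound).** Let $\alpha\in(0,1/e]$, $\eta>0$ and $d\ge(144\log(1/\alpha))^2$, and put

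$$
\lambda=\min\left\{\frac1\alpha,\ \frac{\eta^2}{576\,\alpha^2\log(1/\alpha)}\right\}.
$$

There is a random instance with two point modes at distance $1$ and of masses $1-\alpha$ and $\alpha$, an $\eta$-accurate network, and a labeler as above, for which the following holds. Suppose an algorithm makes at most $Q$ network evaluations. Suppose it also uses at most $Q'$ label queries and independent samples from $\mathcal D$ in total. Then:

1. It outputs a point at distance less than $1/2$ from the rare mode with probability at most $Q/\lambda+(Q'+1)\alpha$.
2. It outputs a classifier with robust error less than $\alpha$ with probability at most $\frac12+Q/\lambda+Q'\alpha$, for every $\epsilon\ge0$.

Taking $Q=0$ shows that selection needs $\Omega(1/\alpha)$ samples or label queries, even from a perfect generator. For two point modes in the smallest dimension allowed above, and constant $\sigma,\zeta$, the factor $q$ is polylogarithmic in $1/\alpha$. The two theorems then match up to polylogarithmic factors throughout the range of Theorem 3.1.

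**Remark 3.4 (Comparison with existing literature).** Ouyang et al. (2023) reduce a sufficient synthetic sample size by a factor $c$, assuming that the generator multiplies the Gaussian class means by $c$. Theorem 3.1 constructs the generator from a given network and accounts for its error and its cost. Methods that correlate a batch while preserving each marginal (Jia et al., 2026) cannot give the same conclusion. By a union bound, $m$ samples with marginal $P$ meet a mode of mass $\alpha$ with probability at most $m\alpha$.

**Remark 3.5 (Gaussian mixtures).** With $\sigma=1/4$, the algorithm and its proof use only levels $s=O(\log^3(q/\alpha))$. The score of $P*\mathcal N(0,\sigma_0^2I)$ at noise variance $t$ is the score of $P$ at variance $t+\sigma_0^2$. For $t\ge\sigma_0^2$, this conversion at most doubles the left side of (1). The algorithm therefore also locates the components of an isotropic Gaussian mixture with known $\sigma_0$ and separation at least $C\sigma_0\log^{3/2}(q/\alpha)$.

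## 4 Contrastive Guidance Without Replacement

### 4.1 Algorithm

Let $U$ be the union of the unseen modes, and let $h_t=\pi_{Y_{s_t},s_t}(U)$ be the probability that a trajectory ends in $U$. Then

$$
h_t=1-\sum_{j\text{ seen}}\omega_j,\qquad \omega_j=\pi_{Y_{s_t},s_t}(A_j).
$$

The weight $\omega_j$ is the probability that the trajectory and an earlier sample form a positive pair, meaning that they share a mode. So $-\log h_t$ is a contrastive loss whose negatives are the earlier samples. Section 4.2 constructs estimates $\hat\omega_j\in[0,1]$. We use them to copy promising trajectories and delete the others.

**Algorithm 1 (Generation without replacement).** Start with no anchors, and repeat:

1. Run Search with $\hat h_t=\big(1-\sum_{j\text{ seen}}\hat\omega_j\big)_+$.
2. If it returns "none", stop.
3. If it returns $y$, output $y/S+\sqrt{\sigma^2-1/S}\,G$ with $G\sim\mathcal N(0,I)$, and store the anchor $\hat D(y,S)$.

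**Search** (parameters $\alpha,\delta,K,S,T$). For $b=1,\frac12,\frac14,\dots$, while $b\ge\alpha/4$:

1. Set $w=b+\delta^2/b$. Start $\mathrm{Poisson}(Kw/b)$ particles at the origin, each with value $V_0=w$.
2. For $t=1,\dots,T$, do the following independently for each particle.
   - Move it one step by (2), and evaluate $\hat h_t$ at its position with fresh randomness.
   - Set $V_t=\max\{w,\hat h_t\}$ if $t<T$, and $V_T=\mathbf 1\{\hat h_T>1/2\}$.
   - Replace it by $\mathrm{Poisson}(V_t/V_{t-1})$ copies.
3. If at least $K$ particles remain, return the position of a uniformly chosen one.

If no value of $b$ succeeds, return "none".

Search is a form of multilevel splitting (Kahn and Harris, 1951). The floor $w$ makes it tolerate additive errors much larger than the probability of the target. Its guarantee needs no mixture assumption.

**Proposition 4.1 (Guidance with additive error).** Let $P$ be any distribution on the ball of radius $R$, let $U$ be any Borel set, and put $\beta=P(U)$. Let $\hat D$ be $\eta$-accurate, $S\ge1$, $\alpha\in(0,1/e]$ and $\zeta\in(0,1/2]$. There are $T,K,\mathsf P\le\mathrm{poly}(d,R,S,1/\zeta,\log(1/\alpha))$, depending only on these five quantities, with the following property. Suppose $\max\{\eta^2,\delta^2\}\le\alpha/\mathsf P$. Suppose that along the exact process the estimates $\hat h_t\in[0,1]$ satisfy

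$$
\mathbb E(\hat h_t-h_t)^2\le\delta^2\quad(1\le t<T),\qquad \mathbb E(\hat h_T-\mathbf 1_U(X))^2\le\delta^2. \tag{3}
$$

Then Search can be coupled with a draw $Y^*$ of $Y_S$ given $X\in U$ (arbitrary if $\beta=0$) so that, with probability at least $1-\zeta$:

1. If it returns a point, that point is $Y^*$, and $\beta>\alpha/8$.
2. If it returns "none", then $\beta<\alpha$.
3. It makes at most $\mathsf P(1+\delta^2/\alpha^2)$ particle moves.

### 4.2 Computing the Contrastive Loss from the Network

Call $a$ a *valid anchor* for $A_j$ if $|a|\le R$ and $|x-a|\le2\kappa$ for all $x\in A_j$. Given a state $(y,s)$, draw $Z\sim\mathcal N(0,I)$ and define

$$
\psi_\theta(x)=\exp\Big(\theta\langle Z,x-a\rangle-\tfrac12\theta^2|x-a|^2\Big),\qquad M(\theta)=\int\psi_\theta\,d\pi_{y,s}.
$$

For large $|\theta|$, the window $\psi_\theta$ typically removes every mode except $A_j$. It also distorts $A_j$, but this distortion varies slowly with $\theta$ and vanishes at $\theta=0$. Extrapolating from large $|\theta|$ back to $0$ undoes the distortion without restoring the other modes.

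The network gives access to $M$. Tilting $\pi_{y,s}$ by $\psi_\theta$ yields the posterior at

$$
(y_\theta,s_\theta)=(y+\theta Z+\theta^2a,\ s+\theta^2).
$$

Hence $M(0)=1$ and, with $D$ evaluated at $(y_\theta,s_\theta)$,

$$
\varphi(\theta):=(\log M)'(\theta)=\langle Z,D-a\rangle-\theta\big(|D-a|^2+\operatorname{div}D\big). \tag{4}
$$

Fix an integer $L\ge1$, and set

$$
\theta_-=6\sqrt L,\qquad \theta_+=\theta_-/\sqrt\kappa,\qquad H=e^{25\sqrt\kappa L},\qquad L'=12L,
$$

$$
\Omega=2R\sqrt{2dL}+4R^2(\theta_++1),\qquad J=\lceil8\Omega\theta_+\rceil,\qquad u_*=\min\Big\{\tfrac1{8R},\sqrt{\tfrac s{8L'}}\Big\}.
$$

The estimate $\hat\omega_j$ is computed in three steps.

**Nodes.** Let $u_0,\dots,u_{3L}$ be the Chebyshev nodes of the first kind in $[\theta_-^2,\theta_+^2]$, with Lagrange basis $p_0,\dots,p_{3L}$. Let $\Theta=\{\pm\sqrt{u_l}\}$, and give $\theta=\pm\sqrt{u_l}$ the weight $c_\theta=p_l(0)/2$.

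**Integration.** For each $\theta\in\Theta$, split the segment from $0$ to $\theta$ into $J$ equal panels. Integrate (4) on each panel by the $L'$-point Gauss–Legendre rule, with $\hat D$ in place of $D$. Compute each partial derivative in the divergence by interpolating at $L'+1$ Chebyshev shifts in $[-u_*,u_*]$ along that coordinate and differentiating at $0$. Exponentiating the partial sums gives estimates $\hat M_i$ of $M_i:=M(i\theta/J)$, with $\hat M_0=1$.

**Extrapolation.** Let $\hat\omega_j$ be the projection onto $[0,1]$ of $\sum_{\theta\in\Theta}c_\theta\Psi_\theta(\hat M)$, where

$$
\Psi_\theta(\hat M)=\min\Big\{\hat M_J,\ H^2\min_{0\le i\le J}\hat M_i\Big\}.
$$

The cap in $\Psi_\theta$ limits the damage when the parabola enters a region where the network is unreliable.

**Proposition 4.2 (Accuracy of the contrastive weights).** Let $P$ be a $\kappa$-separated mixture with $0<\kappa\le1/100$, and let $\hat D$ be $\eta$-accurate. For every fixed valid anchor for $A_j$ and every $s>0$, the estimate at $y=Y_s$ satisfies

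$$
\mathbb E\big(\hat\omega_j-\pi_{Y_s,s}(A_j)\big)^2\le \mathsf P'\big(e^{114\sqrt\kappa L}\eta^2+e^{-L/4}\big).
$$

It uses at most $\mathsf P'$ network evaluations, where $\mathsf P'=\mathrm{poly}(N,d,R,L,1/\kappa,1+1/s)$.

## 5 Related Work

**Diverse Generation.** Besides Contrastive-DP, repulsion appears in particle guidance (Corso et al., 2024), shielded diffusion (Kirchhof et al., 2025) and divergence-free guidance (Vinograd et al., 2026). Kim et al. (2025) subtract an empirical denoiser of unwanted data, which is the closest idea to our loss. To our knowledge, these works do not bound the cost of reaching an unknown rare mode. Sequence models can be sampled without replacement because their probabilities are explicit (Shi et al., 2020). Proposition 4.2 supplies the corresponding probabilities for a diffusion model.

**Steering a Pretrained Model.** Particle resampling is an established guidance method (Wu et al., 2023). Bruna and Han (2024) and Moitra et al. (2026) implement tilts by shifting denoiser queries, and general conditioning is computationally hard (Gupta et al., 2024). Computing likelihoods by integrating a divergence is used by Song et al. (2021). Our contribution is the extrapolation of noisy tilts, which cancels a mode of unknown shape under assumption (1) alone.

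**Query Lower Bounds.** Xun and Price (2026) use the freedom in an average-case score guarantee to hide planted points. The paper *Score Accuracy and the Query Complexity of Diffusion Sampling* (2026) also hides planted components, and finds a per-query detection probability quadratic in their mass. Theorem 3.3 adapts this device to a single rare mode. The main new result here is the algorithm that matches it.

## 6 Conclusion and Discussion

For separated mixtures, contrastive guidance can reduce the cost of reaching rare data from $1/\alpha$ to a polylogarithm of $1/\alpha$, if the network is accurate enough. For tight modes, the price of network error is $\eta^2/\alpha^2$, and this dependence cannot be improved.

The polynomial overhead is large, and we make no claim about practical speed. Our sampler differs from Contrastive-DP, for which we prove no guarantee. The lower bound does not cover algorithms with further information about the data, such as an encoder that already knows the rare mode. It remains open whether the factor $\alpha^{-O(\sqrt\kappa)}$ is necessary, and what replaces the law for connected supports.

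## References

- Bruna, J. and Han, J. Provable posterior sampling with denoising oracles via tilted transport. NeurIPS, 2024.
- Corso, G., Xu, Y., De Bortoli, V., Barzilay, R., and Jaakkola, T. Particle guidance: non-i.i.d. diverse sampling with diffusion models. ICLR, 2024.
- Gowal, S., et al. Improving robustness using generated data. NeurIPS, 2021.
- Gupta, S., Jalal, A., Parulekar, A., Price, E., and Xun, Z. Diffusion posterior sampling is computationally intractable. ICML, 2024.
- Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. NeurIPS, 2020.
- Jia, J., Shen, L., and Wang, G. Couple to control: joint initial noise design in diffusion models. arXiv:2605.11311, 2026.
- Kahn, H. and Harris, T. E. Estimation of particle transmission by random sampling. NBS Applied Mathematics Series 12, 1951.
- Kim, M., et al. Training-free safe denoisers for safe use of diffusion models. arXiv preprint, 2025.
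- Kirchhof, M., et al. Shielded diffusion: generating novel and diverse images using sparse repellency. ICML, 2025.
- Moitra, A., Risteski, A., and Rohatgi, D. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv preprint, 2026.
- Montanari, A. Sampling, diffusions, and stochastic localization. arXiv:2305.10690, 2023.
- Ouyang, Y., Xie, L., and Cheng, G. Improving adversarial robustness through the contrastive-guided diffusion process. ICML, 2023. arXiv:2210.09643.
- Schmidt, L., Santurkar, S., Tsipras, D., Talwar, K., and Madry, A. Adversarially robust generalization requires more data. NeurIPS, 2018.
- *Score accuracy and the query complexity of diffusion sampling.* arXiv:2612.27482, 2026.
- Shi, K., Bieber, D., and Sutton, C. Incremental sampling without replacement for sequence models. ICML, 2020.
- Song, Y., et al. Score-based generative modeling through stochastic differential equations. ICLR, 2021.
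- Vinograd, G., Achituve, I., and Fetaya, E. Diverse sampling in diffusion models with divergence-free particle guidance. arXiv:2605.06553, 2026.
- Wu, L., Trippe, B., Naesseth, C., Blei, D., and Cunningham, J. Practical and asymptotically exact conditional sampling in diffusion models. NeurIPS, 2023.
- Xun, Z. and Price, E. Query lower bounds for diffusion sampling. arXiv:2604.10857, 2026.

## A Theoretical Details for Section 4

### A.1 Proof of Proposition 4.1

Put $\gamma=\zeta/(C_1\log(8/\alpha))$ for a large absolute constant $C_1$.

**Step 1: comparison with the exact process.** Let $\mathbb P$ be the law of the exact process. Let $\mathbb Q$ be the law of (2), interpolated in continuous time with its drift frozen on each step. Both include the independent randomness of the estimates. Let $\mathcal F_t$ be generated by the path and the estimates up to step $t$.

Both drifts are bounded. By Girsanov's theorem, the likelihood ratio process of $\mathbb Q$ with respect to $\mathbb P$ is $\rho_s=\exp(I_s-\frac12\langle I\rangle_s)$. Here $I$ is a continuous $\mathbb P$-martingale whose quadratic variation is the integrated squared difference of the drifts. Let $\tau$ be the first time that $|\log\rho_s|=\gamma$. We claim that, for polynomial $T$ and $\mathsf P$,

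$$
\mathbb P(\tau\le S)\le\gamma\alpha,\qquad \mathbb Q(\tau\le S)\le2\gamma\alpha. \tag{5}
$$

Set $p=\gamma\alpha/3$ and $v=\gamma^2/(8\log(2/p))$. The covariance formulas for the derivatives give $\|\nabla_yD\|_{\rm op}\le R^2$ and $|\partial_sD|\le R^3$. With probability at least $1-p$, every displacement of $Y$ from the start of a step is at most $R\Delta+\sqrt{2d\Delta\log(2dT/p)}$. On this event,

$$
\langle I\rangle_S\le R^2\Delta+2S\Big(2R^3\Delta+R^2\sqrt{2d\Delta\log(2dT/p)}\Big)^2+2\Delta\sum_{t=1}^{T-1}|\hat D-D|^2(Y_{s_t},s_t).
$$

Choose a polynomial $T$ for which the first two terms total at most $v/2$. In particular, $R^2\Delta\le1$. By (1), the last term has mean at most $2T\eta^2$. The exponential martingale inequality gives

$$
\mathbb P\Big(\sup_{s\le S}|I_s|\ge\gamma/2,\ \langle I\rangle_S\le v\Big)\le2e^{-\gamma^2/(8v)}=p.
$$

Thus $\mathbb P(\tau\le S)\le2p+4T\eta^2/v$, which is at most $\gamma\alpha$ for a suitable polynomial $\mathsf P$. Optional stopping gives $\mathbb Q(\tau\le S)\le e^\gamma\mathbb P(\tau\le S)$, proving (5). By (3), after enlarging $\mathsf P$,

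$$
\mathbb P(V_T\ne\mathbf 1_U(X))\le4\delta^2\le\gamma\alpha. \tag{6}
$$

**Step 2: moments of one run.** Fix $b\ge\max\{\alpha,\beta\}/4$. By induction on $t$, the mean measure of the particle histories after step $t$ is $(K/b)V_t\,d\mathbb Q$.

For a function $F\in[0,1]$ of the history, let $\Sigma_b(F)$ be its sum over the final particles. Put $g_t=\mathbb E_{\mathbb Q}[V_TF\mid\mathcal F_t]$. Then

$$
\mathbb E\Sigma_b(F)=\frac Kb g_0,\qquad
\operatorname{Var}\Sigma_b(F)=\frac Kb\Big(\mathbb E_{\mathbb Q}[V_TF^2]+\sum_{t=1}^T\mathbb E_{\mathbb Q}\frac{g_t^2}{V_{t-1}}\Big). \tag{7}
$$

To obtain the variance, expand the square over ordered pairs of final particles. Identical particles give the first term. Pairs with different initial ancestors give $(\mathbb E\Sigma_b(F))^2$, since the initial number is Poisson. A branching at step $t$ creates $(V_t/V_{t-1})^2$ ordered pairs of distinct children in expectation, and each child contributes $g_t/V_t$ in expectation. The parents have mean measure $(K/b)V_{t-1}\,d\mathbb Q$, which gives the $t$-th summand.

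Let $f\in[0,1]$ be a function of the endpoint, and let $\nu_*$ be the law of $Y^*$. Take $F=f\mathbf 1\{\tau>S\}$. By (5), (6) and $\alpha,\beta\le4b$,

$$
\mathbb E[\Sigma_b(f)-\Sigma_b(F)]\le C\gamma K,\qquad |g_0-\beta\nu_*(f)|\le C\gamma b. \tag{8}
$$

Let $\tilde h_t=\mathbb E_{\mathbb P}[V_T\mid\mathcal F_t]$. Then $g_t\le e^{2\gamma}\tilde h_t\mathbf 1\{\tau>s_t\}$. By (6) and Jensen's inequality, $\mathbb E_{\mathbb P}(\tilde h_t-h_t)^2\le4\delta^2$.

The martingale $\pi_{Y_s,s}(U)$ has diffusion coefficient $\operatorname{Cov}_\pi(\mathbf 1_U,X)$, whose norm is at most $2R\,\pi(U)$. Itô's formula and Grönwall's inequality therefore give $\mathbb E_{\mathbb P}[h_t^2\mid\mathcal F_{t-1}]\le e^{4R^2\Delta}h_{t-1}^2$. Consequently,

$$
\mathbb E_{\mathbb Q}\frac{g_t^2}{V_{t-1}}\le C\Big(\mathbb E_{\mathbb P}\frac{h_{t-1}^2}{V_{t-1}}+\frac{\delta^2}w\Big).
$$

For $1\le t<T$, separating the cases $\hat h_t\ge h_t/2$ and $\hat h_t<h_t/2$ gives

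$$
\frac{h_t^2}{V_t}\le2h_t+\frac{4(h_t-\hat h_t)^2}w.
$$

Also $h_0^2/V_0=\beta^2/w\le16b$ and $\delta^2/w\le b$. Every expectation in the variance formula (7) is therefore at most $Cb$, so $\operatorname{Var}\Sigma_b(F)\le CKT$. With $K=\lceil T/\gamma^2\rceil$, (8) yields

$$
\mathbb E\Big|\frac{\Sigma_b(f)}K-\frac\beta b\nu_*(f)\Big|\le C\gamma. \tag{9}
$$

For $1\le t<T$, (3) and (5) give $\mathbb E_{\mathbb Q}V_t\le w+e^\gamma(\beta+\delta)+2\gamma\alpha\le Cw$, where we used $\delta\le w$. The expected number of moves in this run is thus at most

$$
CKT\,w/b=CKT(1+\delta^2/b^2). \tag{10}
$$

**Step 3: the search over $b$.** Let $\mathcal B$ be the set of values in the search list with $b\ge\beta/4$. It has $O(\log(8/\alpha))$ elements.

If $\beta<\alpha$, it is the whole list. If $\beta\ge\alpha$, it contains a value with $\beta/b\ge2$, and by (9) that run succeeds with probability at least $1-C\gamma$. So, outside an event of probability $C\gamma$, the search stays in $\mathcal B$ and claim 2 holds. If $\beta\le\alpha/8$, then $\beta/b\le1/2$ throughout, and each run succeeds with probability at most $C\gamma$.

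In a successful run, $\Sigma_b(1)\ge K$. Hence

$$
\Big|\frac{\Sigma_b(f)}{\Sigma_b(1)}-\nu_*(f)\Big|\le\Big|\frac{\Sigma_b(f)}K-\frac\beta b\nu_*(f)\Big|+\Big|\frac{\Sigma_b(1)}K-\frac\beta b\Big|.
$$

Let $\nu$ be the subprobability law of the returned point. Summing (9) over $\mathcal B$ gives $\nu(f)\le\nu_*(f)+C\gamma|\mathcal B|$ for every $f\in[0,1]$. So $(\nu-\nu_*)_+$ has mass at most $C\gamma|\mathcal B|$, and coupling along $\min(\nu,\nu_*)$ gives claim 1. Claim 3 follows from (10) and Markov's inequality. For large $C_1$ and polynomial $\mathsf P$, the exceptional probabilities total at most $\zeta$. ∎

### A.2 Proof of Proposition 4.2

Write $\pi=\pi_{y,s}$ and $\omega=\pi(A_j)$. We may assume $P(A_j)>0$; otherwise take $\bar v=0$ below. In this proof, $\mathrm{poly}$ has the arguments listed in the proposition, and $G$ is a standard normal variable. The bound on the number of evaluations is immediate from the construction.

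For each $i\ne j$, fix $x_i\in A_i$ and let $n_i=(x_i-a)/|x_i-a|$. Every $x\in A_i$ satisfies $\langle x-a,n_i\rangle\ge1-3\kappa\ge1/2$. Let $\bar v$ be the mean of $x-a$ under $\pi(\cdot\mid A_j)$, so that $|\bar v|\le2\kappa$. Let $\mathcal E$ be the event

$$
|Z|\le\sqrt{2dL},\qquad |\langle Z,\bar v\rangle|\le2\kappa\sqrt{2L},\qquad |\langle Z,n_i\rangle|\le\sqrt{2L}\quad(i\ne j).
$$

For every $y$, its complement has probability at most $2(N+d)e^{-L}$.

**Step 1: extrapolation recovers $\omega$.** By symmetry and interpolation in $\theta^2$, we have $\sum_\theta c_\theta g(\theta)=g(0)$ for every polynomial $g$ of degree at most $6L$.

For $n$ Chebyshev nodes $z_l$ in $[-1,1]$, the Lagrange basis polynomials are

$$
\frac1n\Big(1+2\sum_{k=1}^{n-1}\mathsf T_k(z_l)\mathsf T_k(z)\Big), \tag{11}
$$

where $\mathsf T_k$ is the $k$-th Chebyshev polynomial. Rescaling $[\theta_-^2,\theta_+^2]$ to $[-1,1]$ sends $0$ to $-(1+\kappa)/(1-\kappa)$. At that point, $|\mathsf T_k|\le((1+\sqrt\kappa)/(1-\sqrt\kappa))^k$. Therefore

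$$
\Gamma:=\sum_\theta|c_\theta|\le2(3L+1)e^{7\sqrt\kappa L}.
$$

Let $x\in A_j$ and $|\theta|\le\theta_+$. Put $\mu=\theta^2|x-a|^2\le144\kappa L\le1.44L$. The Taylor series of $\psi_\theta(x)$ in $\theta$ is its Hermite expansion in $Z$. Its remainder after degree $6L$ thus has squared $L^2$ norm

$$
\sum_{k>6L}\frac{\mu^k}{k!}\le e^{-6L+e\mu}\le e^{-2L}.
$$

It follows that $\mathbb E_Z|\sum_\theta c_\theta\psi_\theta(x)-1|\le\Gamma e^{-L}$.

Now let $x\in A_i$ with $i\ne j$, and let $|\theta|\ge\theta_-$. Weighting by $\psi_\theta(x)$ shifts the mean of $Z$ to $\theta(x-a)$. Hence

$$
\mathbb E_Z[\psi_\theta(x)\mathbf 1_{\mathcal E}]\le\mathbb P\big(G\ge(3-\sqrt2)\sqrt L\big)\le e^{-L}. \tag{12}
$$

Integrating both bounds against $\pi$ gives

$$
\mathbb E_Z\Big[\Big|\sum_\theta c_\theta M(\theta)-\omega\Big|\mathbf 1_{\mathcal E}\Big]\le\Gamma e^{-L}. \tag{13}
$$

**Step 2: the cap barely changes the true values.** On $\mathcal E$, Jensen's inequality on $A_j$ gives, for all $|\theta|\le\theta_+$,

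$$
M(\theta)\ge\omega\exp\big(-12\sqrt{2\kappa}\,L-72\kappa L\big)\ge\omega/H.
$$

For $\theta\in\Theta$, let $\xi_\theta$ be the integral of $\psi_\theta$ against $\pi$ over $A_j^c\cup\{\psi_\theta>H\}$. Then $M(\theta)\le H\omega+\xi_\theta$. Hence $|\Psi_\theta(M)-M(\theta)|\le\xi_\theta$ on $\mathcal E$.

For $x\in A_j$, the same Gaussian shift gives

$$
\mathbb E_Z[\psi_\theta\mathbf 1\{\psi_\theta>H\}]=\mathbb P\big(\sqrt\mu\,G+\mu/2>25\sqrt\kappa L\big)\le\mathbb P(G>1.48\sqrt L)\le e^{-L}.
$$

Together with (12), this shows $\mathbb E_Z[\xi_\theta\mathbf 1_{\mathcal E}]\le e^{-L}$. Put $E_1=|\sum_\theta c_\theta\Psi_\theta(M)-\omega|$. By (13),

$$
\mathbb E[E_1\mathbf 1_{\mathcal E}]\le2\Gamma e^{-L}. \tag{14}
$$

**Step 3: network errors weighted by $M$.** From now on $y=Y_s$. For every fixed $\theta$ and every measurable $g\ge0$,

$$
\begin{aligned}
\mathbb E[M(\theta)g(y_\theta)]&=\mathbb E\big[\psi_\theta(X)\,g(Y_s+\theta Z+\theta^2a)\big]\\
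&=\mathbb E\,g(Y_s+\theta Z+\theta^2X)=\mathbb E\,g(Y_{s+\theta^2}).
\end{aligned}
\tag{15}
$$

The second equality shifts $Z$ by $\theta(X-a)$. In particular, $\mathbb EM(\theta)=1$.

Let $s'\ge s$, and let $u$ be a fixed vector with $|u|\le u_*$. Under the shifted law, the log likelihood ratio of $B_{s'}+u$ to $B_{s'}$ is distributed as $|u|G/\sqrt{s'}+|u|^2/(2s')$. This exceeds $1$ with probability at most $e^{-L'}$. Since $|\hat D-D|\le2R$, (1) and (15) give

$$
\mathbb E\big[M(\theta)\,|\hat D-D|^2(y_\theta+u,s_\theta)\big]\le e\eta^2/s+4R^2e^{-L'}. \tag{16}
$$

**Step 4: numerical error.** We use the following fact. If a complex function $z(x)$ satisfies $|z|\le1/2$, then $\operatorname{Re}e^z\ge1/2$ and $|e^z|\le2$. So for every probability measure $\pi'$ and bounded $g$,

$$
\Big|\frac{\int ge^z\,d\pi'}{\int e^z\,d\pi'}\Big|\le4\sup|g|.
$$

Each coordinate of $D$, as a function of one coordinate of $y$, is therefore analytic and bounded by $4R$ on discs of radius $1/(2R)$ about real points. On $\mathcal E$, the function $\varphi$ is likewise analytic and bounded by $4\Omega$ on discs of radius $1/(2\Omega)$ about points of $[-\theta_+,\theta_+]$.

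These radii are at least four times $u_*$ and four times the panel length, respectively. By Cauchy's estimates, the Taylor polynomials of degree $L'$ have error at most $\mathrm{poly}\cdot4^{-L'}$ on the intervals used. Both numerical rules are exact on these polynomials. The quadrature weights have total absolute value equal to the panel length. Each differentiation weight is at most $2L'/u_*$ in absolute value, by (11) and $|\mathsf T_k'(0)|\le k$.

Fix $\theta\in\Theta$, and let $e_i$ be the error in the computed increment of $\log M$ on panel $i$. On $\mathcal E$, we have shown that

$$
|e_i|\le\mathrm{poly}\cdot\Big(e^{-L'}+\sum_{\vartheta,u}|\hat D-D|(y_\vartheta+u,s_\vartheta)\Big).
$$

The sum is over polynomially many deterministic nodes $\vartheta$ in the panel and shifts $|u|\le u_*$. Moreover $M_{i-1}\le2M(\vartheta)$ on $\mathcal E$, because $|\varphi|\le\Omega$ on the panel. By (16),

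$$
\mathbb E[M_{i-1}e_i^2\mathbf 1_{\mathcal E}]\le\mathrm{poly}\cdot(\eta^2+e^{-L'}). \tag{17}
$$

**Step 5: stability of the cap.** Let $M_i^*=\min_{k\le i}M_k$, which is at most $M_0=1$. We claim that

$$
|\Psi_\theta(\hat M)-\Psi_\theta(M)|\le eH^2\sum_{i=1}^JM_{i-1}^*|e_i|. \tag{18}
$$

Suppose first that $\sum_i|e_i|\le1$. The map $\Psi_\theta$ is monotone and homogeneous of degree one, so the left side is at most $2\Psi_\theta(M)\sum_i|e_i|$. Since $\Psi_\theta(M)\le H^2M_J^*$, (18) follows.

Otherwise, let $k$ be the first index with $\sum_{i\le k}|e_i|>1$. Then $\hat M_i\le eM_i$ for $i<k$, so both values of $\Psi_\theta$ lie in $[0,eH^2M_{k-1}^*]$. Since $M^*_{k-1}\le\sum_{i\le k}M^*_{i-1}|e_i|$, (18) follows again.

Put $E_2=|\sum_\theta c_\theta(\Psi_\theta(\hat M)-\Psi_\theta(M))|$. Using $(M^*_{i-1})^2\le M_{i-1}$, (17), (18) and the Cauchy–Schwarz inequality,

$$
\mathbb E[E_2^2\mathbf 1_{\mathcal E}]\le\mathrm{poly}\cdot\Gamma^2H^4(\eta^2+e^{-L'})\le\mathrm{poly}\cdot e^{114\sqrt\kappa L}(\eta^2+e^{-12L}).
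$$

Finally, $\hat\omega_j,\omega\in[0,1]$ implies $(\hat\omega_j-\omega)^2\le\mathbf 1_{\mathcal E^c}+(2E_1+2E_2^2)\mathbf 1_{\mathcal E}$. Combining this with (14) and $\sqrt\kappa\le1/10$ proves the proposition. ∎

## B Theoretical Details for Section 3

### B.1 Proof of Theorem 3.1

Replace $\kappa$ by $\max\{\kappa,(10\log(1/\alpha))^{-2}\}$. This preserves $\kappa\le1/100$ and changes $\alpha^{-C\sqrt\kappa}$ by at most a constant factor. It also gives $1/\kappa\le100q^2$. Set

$$
L=\lceil C_0\log(q/\alpha)\rceil,\qquad S=\max\{36L,\sigma^{-2}\}.
$$

Take $T,K,\mathsf P$ from Proposition 4.1 with failure probability $\zeta'=\zeta/(2N+2)$. These are at most $\mathrm{poly}(q,L)$. The same holds for the factor $\mathsf P'$ of Proposition 4.2 at every level $s_t$ with $t\ge1$. The polynomials do not depend on $C_0$.

**The last level identifies the mode.** Fix one representative in each mode, and guess the mode of $X$ by the representative nearest to $Y_S/S$. An error requires noise of size at least $1/2-\kappa\ge1/4$ in one of at most $N$ directions. Its probability is at most $Ne^{-S/32}\le Ne^{-L}$.

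Let $A(X)$ be the mode of $X$, and let $X'$ be a second, conditionally independent posterior draw. If $A(X')\ne A(X)$, the guess is wrong for at least one of the two draws. Hence

$$
\mathbb E[1-\pi_{Y_S,S}(A(X))]\le2Ne^{-L}. \tag{19}
$$

For every union $U$ of modes, it follows that $\mathbb E(h_T-\mathbf 1_U(X))^2\le2Ne^{-L}$.

**One round.** Condition on a history in which each seen mode has exactly one anchor and all anchors are valid. By Proposition 4.2 and (19), condition (3) holds with

$$
\delta^2=\mathrm{poly}(q,L)\big(e^{114\sqrt\kappa L}\eta^2+e^{-L/4}\big).
$$

Choose the absolute constant $C_0$ so large that $e^{-L/4}$, multiplied by any of the finitely many polynomials in this proof, is at most $\alpha^2$. We also have

$$
e^{114\sqrt\kappa L}\le e^{12}q^{12C_0}\alpha^{-114C_0\sqrt\kappa}.
$$

For a large enough $C$ in the theorem, its hypothesis therefore implies $\max\{\eta^2,\delta^2\}\le\alpha/\mathsf P$.

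Apply Proposition 4.1 to the union $U$ of the unseen modes. Except with probability $\zeta'$, one of two things happens. Either Search stops and $P(U)<\alpha$, or it returns $Y^*$ and $P(U)>\alpha/8$. We can write $Y^*/S=X_i+S^{-1/2}G$, where $X_i\sim P(\cdot\mid U)$ and $G$ is an independent standard Gaussian vector. The added noise then gives the output $X_i+\sigma G_i$.

**The new anchor is valid.** Let $\bar x$ be the mean of $\pi_{Y_S,S}(\cdot\mid A(X))$. It lies in the convex hull of $A(X)$, and $|D(Y_S,S)-\bar x|\le2R(1-\pi_{Y_S,S}(A(X)))$. When $P(U)>\alpha/8$, (1), (19) and Markov's inequality give

$$
\mathbb P\big(|\hat D(Y_S,S)-\bar x|>\min\{\kappa,\sigma\}\ \big|\ X\in U\big)\le\frac8\alpha\cdot\frac{2\eta^2/S+16R^2Ne^{-L}}{\min\{\kappa,\sigma\}^2}\le\zeta'.
$$

The last inequality holds for large $C_0$ and $C$. Outside this event, the anchor satisfies claim 2 and is within $2\kappa$ of every point of its mode.

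**All rounds.** There are at most $N+1$ rounds before the algorithm stops or a failure occurs. Couple them one after another, and continue the ideal process independently afterwards. The total failure probability is at most $2(N+1)\zeta'=\zeta$. Each particle move uses at most $1+N\mathsf P'$ evaluations. The total is therefore at most

$$
\mathrm{poly}(q,L)(1+\delta^2/\alpha^2)\le q^C(1+\bar\eta^2/\alpha^2).\qquad∎
$$

### B.2 Proof of Corollary 3.2

Work on the event of Theorem 3.1. Each anchor is within $\kappa+\sigma<1/2$ of its mode, so it is labeled correctly. Let $x$ lie in a seen mode, and let $\|u\|\le\epsilon$. The anchor of that mode is within $\epsilon+r+\sigma$ of $x+u$. Every anchor with another label is farther than $2(\epsilon+r+\sigma)-(r+\sigma)-\epsilon=\epsilon+r+\sigma$. So robust errors occur only on unseen modes, whose mass is less than $\alpha$. ∎

### B.3 Proof of Theorem 3.3

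Let $v$ be uniform on the unit sphere, and let $P$ put mass $1-\alpha$ at $0$ and mass $\alpha$ at $v$. The origin has label $+1$, and $v$ has an independent uniform label in $\{\pm1\}$. The labeler returns the label of $v$ on $\{|x-v|<1/2\}$ and $+1$ elsewhere.

We use the standard bound $\mathbb E_ve^{\langle y,v\rangle}\le e^{|y|^2/(2d)}$. It implies $\mathbb P_v(\langle y,v\rangle>c|y|)\le e^{-dc^2/2}$ for $c>0$.

**The network.** Put $\Lambda=e^{\langle y,v\rangle-s/2}$, and let $\bar\Lambda(y,s)$ be its average over $v$. The exact denoiser is $D=hv$, where

$$
h=\frac{\alpha\Lambda}{1-\alpha+\alpha\Lambda}\le\min\{1,2\alpha\Lambda\}.
$$

If $\lambda\le1$, take $\hat D=D$. Otherwise put $s_*=144\log(1/\alpha)$ and $c=\sqrt{2\log\lambda/d}\le1/2$. Define $\hat D=D\mathbf 1_{\mathcal I}$, where

$$
\mathcal I=\{s\le s_*,\ \Lambda\ge\lambda\bar\Lambda\}\ \cup\ \{s>s_*,\ \langle y,v\rangle>c|y|\}.
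$$

By Markov's inequality and the spherical tail bound, every fixed query has a nonzero answer with probability at most $1/\lambda$ over $v$. This is trivially true also when $\lambda\le1$.

**Accuracy.** Let $\lambda>1$. Since $h$ is the posterior probability of $v$,

$$
\mathbb E|\hat D-D|^2=\mathbb E[h^2\mathbf 1_{\mathcal I^c}]=\alpha\,\mathbb E[h\mathbf 1_{\mathcal I^c}\mid X=v].
$$

For $s\le s_*$, let $v'$ be an independent copy of $v$. Then

$$
\mathbb E[\bar\Lambda\mid X=v]=\mathbb E_{v'}e^{s\langle v,v'\rangle}\le e^{s^2/(2d)}\le2.
$$

Hence $s\,\mathbb E|\hat D-D|^2\le4s_*\alpha^2\lambda\le\eta^2$.

For $s>s_*$, write $Y_s=sv+\sqrt s\,G$ with $G\sim\mathcal N(0,I)$. On $\mathcal I^c$ we have $c|G|-\langle G,v\rangle\ge\sqrt s/2$. The left side is a $3/2$-Lipschitz function of $G$, with mean at most $c\sqrt d\le\sqrt s/4$. Gaussian concentration bounds the probability by $e^{-s/72}$. Thus

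$$
s\,\mathbb E|\hat D-D|^2\le\alpha se^{-s/72}\le144\,\alpha e^{-s_*/144}=144\alpha^2\le\eta^2.
$$

So $\hat D$ is $\eta$-accurate for every $v$.

**Indistinguishability.** Fix the algorithm's internal randomness. Consider the run in which every network answer is $0$, every label is $+1$, and every sample is the origin. Its queries and output do not depend on $v$ or its label.

The actual run agrees with this one unless one of these answers is wrong. Each network answer is wrong with probability at most $1/\lambda$, and each sample with probability $\alpha$. A point with $|x-v|<1/2$ satisfies $\langle x,v\rangle>\frac{\sqrt3}2|x|$. So each label is wrong with probability at most $e^{-3d/8}\le\alpha$.

The two runs therefore differ with probability at most $Q/\lambda+Q'\alpha$. A fixed output point is at distance less than $1/2$ from $v$ with probability at most $\alpha$. A fixed classifier is correct at $v$ with probability at most $1/2$, and otherwise its robust error is at least $\alpha$. Both claims follow. ∎
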